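# SIGN CHANGES IN STOCHASTIC APPROXIMATION: A FOURTH-ROOT BARRIER AND AN EFFICIENT PROCEDURE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Kesten [4] let the gain of the Robbins–Monro procedure [11] depend on the changes of sign among the earlier corrections, more changes giving a smaller gain. He suggested that such rules might lead to optimal procedures. Later rules use inner products of successive observations in the same way. We study what rules of these kinds can learn. The errors are additive, independent and identically distributed. In Theorems 1–3 they have a fourth moment and a smooth, positive, symmetric density, and the regression function is Lipschitz near its root $\theta$.

Once $|X_n-\theta|$ falls below the order $n^{-1/4}$, the statistics that drive these rules behave like pure noise. In two or more dimensions, on the event $\sum|X_n-\theta|^4<\infty$, the law of the whole sequence of successive inner products is absolutely continuous with respect to its law under pure noise (Theorem 1). For sign changes on the line the analogous statement is false. It becomes true for events that depend *monotonically* on the sign changes, provided $X_n-\theta=O(n^{-1/4-\epsilon})$ (Theorem 2). The exponent $1/4$ is sharp in both theorems.

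Call a procedure efficient if its error agrees, almost surely up to $o(n^{-1/2})$, with that of least squares in the linearized problem with known slope. No rule of either kind is efficient for more than countably many slopes. A scalar rule of either kind that is efficient at one slope loses a power of $n$, with positive probability, at another (Theorem 3).

Without monotonicity the answer on the line is reversed. We construct a single rule, using nothing but the sign changes, that is efficient for every positive slope (Theorem 4). Here we assume the usual convergence conditions, local smoothness, and errors with all moments and a positive density at zero; symmetry is not needed. Thus the sign changes do determine the optimal gain, and the obstacle to finding it is the principle that more changes should give a smaller step.

**2. Statement of the theorems.** Let $\xi_1,\xi_2,\dots$ be identically distributed vectors in $\mathbb R^d$, with $\xi_n$ measurable for $\mathcal F_n$ and independent of $\mathcal F_{n-1}$, where the $\sigma$-fields $\mathcal F_n$ increase. Let $M$ be measurable and Lipschitz near $\theta$, with $M(\theta)=0$. Starting from a fixed $X_1$, define

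$$m_n=M(X_n),\qquad Y_n=m_n+\xi_n,\qquad X_{n+1}=X_n-B_nY_n. \tag{1}$$

The gain $B_n$ is any $\mathcal F_{n-1}$-measurable matrix. Except in Theorem 4 we assume that the errors have a density $p$ with

$$p>0,\qquad p(-y)=p(y),\qquad \int|y|^4p(y)\,dy<\infty, \tag{2}$$

and that for some vector function $\ell\in L^2(p)$

$$\int\Big\{\frac{p(y-m)}{p(y)}-1-m\cdot\ell(y)\Big\}^2p(y)\,dy=O(|m|^4)\qquad(m\to0). \tag{3}$$

Every nondegenerate centered normal law satisfies (2) and (3).

Let $k\ge1$, and let $g(y_0,\dots,y_k)$ be a Borel function, with values in a Euclidean space, that is unchanged when all its arguments change sign together. Put

$$S_n=g(Y_n,\dots,Y_{n+k}),\qquad S=(S_1,S_2,\dots).$$

Let $Q$ be the law of $S$ under pure noise, that is, when every $Y_n$ is replaced by $\xi_n$. It does not depend on $M$.

For $y=(y_1,\dots,y_w)$ with $w\ge2k$, let $\chi(y)$ be the sign of the first coordinate of $y_w$. Let $W(y)$ consist of the first $k$ vectors, the values $g(y_i,\dots,y_{i+k})$ for $i\le w-k$, and the last $k$ vectors multiplied by $\chi(y)$. We say that $g$ *loses the sign* if, for some $w$,

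$$\chi(\xi_1,\dots,\xi_w)\ \text{ is not almost surely a function of }\ W(\xi_1,\dots,\xi_w). \tag{4}$$

THEOREM 1. *Assume (2) and (3), and let $g$ lose the sign. Then for every Borel set $A$ with $Q(A)=0$,*

$$P\Big\{S\in A\ \text{ and }\ \sum|X_n-\theta|^4<\infty\Big\}=0.$$

*The inner product $y_0\cdot y_1$ loses the sign if $d\ge2$. The matrix of all inner products of $y_0,\dots,y_k$ loses the sign if $d\ge3k$.*

The sign changes of a single coordinate do not satisfy (4), since their parity carries the sign forward indefinitely. To treat them, order the 0–1 sequences coordinatewise. Call a set an *interval* if it is the intersection of an increasing and a decreasing Borel set. Every level set of a monotone Borel function is an interval, and so is every countable intersection of intervals.

THEOREM 2. *Assume (2) and (3), with any $d\ge1$. Fix a coordinate, and let $S_n$ be 1 if that coordinate has opposite signs in $Y_n$ and $Y_{n+1}$, and 0 otherwise. Thus $Q$ is fair coin tossing. Then for every interval $A$ with $Q(A)=0$,*

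$$P\{S\in A\ \text{ and }\ X_n-\theta=O(n^{-1/4-\epsilon})\text{ for some }\epsilon>0\}=0.$$

The closest earlier results concern one statistic at a time. Delyon and Juditsky [3] showed that in Kesten's procedure the frequency of sign changes tends to its pure-noise value. Pesme, Dieuleveut and Flammarion [6] showed, for quadratic problems with a small constant gain $b$, that the running sum of inner products used by Pflug [7] is dominated by noise on time scales shorter than $b^{-2}$. Theorems 1 and 2 cover all functions, respectively all monotone functions, of the infinite sequence, and arbitrary gains.

Two known ideas lie behind Theorem 2. Sums of signs are very sensitive to perturbation of the sign changes (Prigent and Roberts [10]). A monotone function cannot be very sensitive, because its influences are its first-order Fourier coefficients (see Bshouty and Tamon [2]).

PROOF OF THE THEOREMS. We take $\theta=0$, and write $C$ and $c$ for positive constants that may vary from line to line. The first lemma shows that an accurate procedure must have small gains.

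LEMMA 1. *Let $Z_{n+1}=(1+\alpha_n)Z_n-G_nY_n$, where $Z_1$ and the $\alpha_n$ are constants, $|\alpha_n|\le1$, and $G_n$ is $\mathcal F_{n-1}$-measurable. Almost surely on the event $\{Z_n\to0,\ m_n\to0\}$,*

$$\sum_{i\le n}\|G_i\|^2\le C\sum_{i\le n}|Z_i|^2(|m_i|^2+|\alpha_i|)+O(1).$$

PROOF. Since the errors have a density, there is a $c>0$ such that every slab of width $2c$ has probability at most $1/2$. Hence

$$P\{|Z_{n+1}|\ge c\|G_n\|\mid\mathcal F_{n-1}\}\ge\tfrac12 .$$

By the conditional Borel–Cantelli lemma, $G_n\to0$ on our event.

When $|Z_n|$, $|m_n|$ and $\|G_n\|$ are at most 1, the increment $|Z_{n+1}|^2-|Z_n|^2$ has conditional variance at most $C\|G_n\|^2$. Its conditional mean is then at least

$$c\|G_n\|^2-C|Z_n|^2(|m_n|^2+|\alpha_n|).$$

By the martingale strong law, the sum of the centered increments at these times is $o(\sum_{i\le n}\|G_i\|^2)+O(1)$. On our event these times include all large $n$, and the increments themselves have bounded partial sums. The lemma follows.

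Taking $Z_n=X_n$, and then $Z_n=n^\epsilon X_n$ with $0<\epsilon<1/4$, we find that almost surely

$$\sum|X_n|^4<\infty\quad\text{implies}\quad\sum\|B_n\|^2<\infty, \tag{5}$$

$$X_n=O(n^{-1/4-\epsilon})\quad\text{implies}\quad\sum n^{2\epsilon}\|B_n\|^2<\infty. \tag{6}$$

We shall use stopped observations. Given $N$ and a time $\tau>N$ with $\{\tau\le n\}\in\mathcal F_{n-1}$, put

$$m'_n=m_n1_{\{n<\tau\}},\qquad Y'_n=m'_n+\xi_n,$$

and let $S'$ be computed from the $Y'_n$. Write $P_N$ and $E_N$ for conditioning on $\mathcal F_N$. Let $Q_N$ be the conditional law, given $\mathcal F_N$, of the sequence computed from $Y_1,\dots,Y_N,\xi_{N+1},\xi_{N+2},\dots$. Since $(Y_1,\dots,Y_N)$ has a density and $p>0$,

$$Q(A)=0\quad\text{implies}\quad Q_N(A)=0\ \text{ almost surely}. \tag{7}$$

LEMMA 2. *Let $g$ lose the sign, and let $\tau$ be the first $n>N$ for which*

$$\sum_{N<i\le n}|m_i|^4+\sum_{N<i<n}|m_{i+1}-m_i|^2>\delta^4 .$$

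*There are $\delta_0$ and $C$, depending only on $p$ and $g$, such that for $\delta\le\delta_0$ and every Borel set $A$,*

$$|P_N\{S'\in A\}-Q_N(A)|\le C\delta .$$

PROOF. We work under $P_N$. Cut the indices after $N$ into segments $t=1,2,\dots$ of length $w$, with $w$ as in (4). Let $u_t$ be the value of $m'_n$ at the first index of segment $t$. On every path,

$$|u_t|\le\delta,\qquad \sum_t\Big(|u_t|^4+|u_{t+1}-u_t|^2+\sum_{n\text{ in segment }t}|m'_n-u_t|^2\Big)\le C\delta^2. \tag{8}$$

We first make the mean constant on each segment. The factors $p(Y'_n-u_t)/p(Y'_n-m'_n)$ have conditional mean 1. By (3) their conditional variances are at most $C|m'_n-u_t|^2$. Their product is therefore a martingale with second moment at most $e^{C\delta^2}$. Its limit is the density of a probability $P'$ within $C\delta$ of $P_N$ in total variation. Under $P'$, given the past, the observations of segment $t$ are independent with density $p(\cdot-u_t)$. From now on we use $P'$.

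Let $\mathbf Y_t$ denote these $w$ observations, and put

$$\chi_0=1,\qquad \chi_t=\chi(\mathbf Y_t),\qquad W_t=W(\chi_{t-1}\mathbf Y_t).$$

Given $\mathcal F_N$, the sequence $(W_t)$ determines $S'$. For a window inside one segment this holds because $g$ is even. For a window that meets segments $t-1$ and $t$, the pair $W_{t-1},W_t$ gives all its vectors multiplied by $\chi_{t-1}$. Windows that begin at or before $N$ are determined by $\mathcal F_N$ and $W_1$.

Under pure noise the $W_t$ are independent with a common law $\nu$, by symmetry. By Pinsker's inequality it thus suffices to show that the law of $(W_t)$ under $P'$ has relative entropy at most $C\delta^2$ with respect to the product law.

Put $z_t=\chi_{t-1}u_t$. Given the past, $\chi_{t-1}\mathbf Y_t$ has density $\Lambda_{z_t}$ with respect to pure noise, where by (3)

$$\Lambda_z(y)=\prod_{i\le w}\frac{p(y_i-z)}{p(y_i)}=1+z\cdot\sum_{i\le w}\ell(y_i)+O(|z|^2)\quad\text{in }L^2. \tag{9}$$

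Let $\mathcal W_t$ be generated by $W_1,\dots,W_t$, and define

$$x_t=E'(z_t\mid\mathcal W_{t-1}),\qquad e_t=E'(|z_t|^2\mid\mathcal W_{t-1}),\qquad \hat x_t=E'(\chi_tu_t\mid\mathcal W_t).$$

Fix $W_1,\dots,W_{t-1}$, and let $h$ be the conditional density of $W_t$ with respect to $\nu$. Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Projecting (9) on $W$ and averaging over $z_t$ gives

$$\|h-1\|_\nu\le C(|x_t|+e_t). \tag{10}$$

Let $r=E(\chi\mid W)$ under pure noise. By (4), $\rho=\|r\|_\nu<1$. Since $\chi_tu_t=\chi(\chi_{t-1}\mathbf Y_t)z_t$, Bayes' formula shows that $h\hat x_t$ is the average over $z=z_t$ of $zE(\chi\Lambda_z\mid W)$, the last expectation being under pure noise. Hence by (9)

$$\|h\hat x_t-rx_t\|_\nu\le Ce_t .$$

Also $|\hat x_t|\le\delta$, so $\|\hat x_t-h\hat x_t\|_\nu\le\delta\|h-1\|_\nu$. Thus both $\hat x_t$ and $h\hat x_t$ have norm at most $(\rho+C\delta)|x_t|+Ce_t$. By Schwarz's inequality,

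$$E'(|\hat x_t|^2\mid\mathcal W_{t-1})=\int\hat x_t\cdot h\hat x_t\,d\nu\le\{(\rho+C\delta)|x_t|+Ce_t\}^2 .$$

Now $x_{t+1}=\hat x_t+E'(\chi_t(u_{t+1}-u_t)\mid\mathcal W_t)$. In the norm of $L^2(P')$ we obtain

$$\|x_{t+1}\|\le(\rho+C\delta)\|x_t\|+C\big\||u_t|^2\big\|+\|u_{t+1}-u_t\|,\qquad\|x_1\|\le\delta .$$

Choose $\delta_0$ with $\rho+C\delta_0<1$. Then (8) gives $\sum\|x_t\|^2\le C\delta^2$. By the chain rule, the inequality $\int h\log h\,d\nu\le\|h-1\|_\nu^2$, and (10), the relative entropy is at most $C\delta^2$.

PROOF OF THEOREM 1. Consider the event $\sum|X_n|^4<\infty$. On it, (5) gives $\sum\|B_n\|^2|Y_n|^2<\infty$ almost surely, since the conditional means of the terms are summable. Hence

$$\sum(|m_n|^4+|m_{n+1}-m_n|^2)<\infty .$$

The probability that this event occurs together with $\tau<\infty$ therefore tends to zero as $N\to\infty$. By (7) and Lemma 2, $P\{S\in A,\ \tau=\infty\}\le C\delta$. Let $N\to\infty$ and then $\delta\to0$.

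It remains to verify (4) in the two cases. For $g=y_0\cdot y_1$ take $w=3$. If $d\ge2$, then $\xi_1$ and $\xi_3$ are almost surely linearly independent. Given these vectors, $(\xi_1\cdot\xi_2,\ \xi_2\cdot\xi_3)$ has a positive density on the plane. So both signs of $\xi_3$ have positive probability given $W$.

In the second case take $w=3k$. Let $D_1,D_2,D_3$ be the $d\times k$ matrices formed by the three successive groups of $k$ errors. The values of $g$ are functions of $D_1$, $D_3^TD_3$ and the triple

$$(D_1^TD_2,\ D_3^TD_2,\ D_2^TD_2).$$

Split $D_2$ into its components along and orthogonal to the columns of $D_1$ and $D_3$. Since $d-2k\ge k$, the Gram matrix of the orthogonal component has a positive conditional density on the positive definite matrices. Thus, given $D_1$ and $D_3$, the triple has a density that is positive near $(0,0,I)$. Its laws given $(D_1,D_3)$ and given $(D_1,-D_3)$ are therefore not mutually singular. This proves (4).

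For Theorem 2 we need an inequality for a single block of signs. In it $q$ runs over the numbers $1,2,4,\dots$ that do not exceed $L$.

LEMMA 3. *Let $s_0,\dots,s_L$, $L\ge3$, be signs adapted to increasing $\sigma$-fields $\mathcal G_j$, with $s_0$ constant. For $j\ge1$ put*

$$v_j=s_{j-1}s_j,\qquad \mu_j=E(s_j\mid\mathcal G_{j-1}),\qquad Z_j=\prod_{1\le i\le j}(1+\mu_is_i),$$

*and for $j\le0$ put $\mu_j=0$, $Z_j=1$. Suppose that $|\mu_j|\le a\le\frac12$ and $\frac14\le Z_j\le4$, and let*

$$\kappa^2=La^4+\sum_q\frac1q\sum_{j=1}^LE(\mu_j-\mu_{j-q})^2 .$$

*Let $f:\{-1,1\}^L\to[0,1]$ be nondecreasing, with mean $\bar f$ and standard deviation $\sigma$ under fair coin tossing. Then, with an absolute constant $C$,*

$$|Ef(v)-\bar f|\le C\kappa\,(\sigma+L^{-1})\log L,\qquad E(f(v)-\bar f)^2\ge\sigma^2/4 .$$

PROOF. Define $P_0$ by $dP_0=dP/Z_L$. Under $P_0$ each $s_j$, and hence each $v_j$, is a fair sign independent of $\mathcal G_{j-1}$. The second inequality follows from $Z_L\ge1/4$.

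Put $\gamma_j=Z_{j-1}\mu_j$. Since $Z_L-1=\sum\gamma_js_j$,

$$Ef-\bar f=\sum_jE_0(f\gamma_js_j).$$

Decompose

$$\gamma_j=\sum_q\gamma_{j,q},\qquad\gamma_{j,q}=\gamma_{j-q+1}-\gamma_{j-2q+1}.$$

The term $\gamma_{j,q}$ vanishes if $j<q$, and is otherwise $\mathcal G_{j-q}$-measurable.

For each $i$ write $f=f^{(i)}+v_i\,\partial_if$, where $f^{(i)}$ and $\partial_if$ do not depend on $v_i$. Monotonicity gives $0\le\partial_if\le1$. If $0\le j-q<i\le j$, then $s_j=s_{j-q}v_{j-q+1}\cdots v_j$ contains the factor $v_i$. This factor is independent of $\mathcal G_{j-q}$ and the other $v$'s taken together. Hence

$$E_0(f\gamma_{j,q}s_j)=E_0(v_i\,\partial_if\,\gamma_{j,q}s_j).$$

Average this identity over the $q$ admissible values of $i$, and sum over $j$ and $q$. The result is

$$Ef-\bar f=\sum_iE_0(v_i\,\partial_if\,\psi_i),\qquad\psi_i=\sum_{j\ge i}h_{ij}s_j,\qquad h_{ij}=\sum_{q>j-i}\frac{\gamma_{j,q}}q . \tag{11}$$

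The $h_{ij}$ are $\mathcal G_{i-1}$-measurable. Put $e_i^2=\sum_{j\ge i}h_{ij}^2$ and $R=(3\log L)^{1/2}$. Hoeffding's inequality, applied given $\mathcal G_{i-1}$, yields

$$E_0(|\psi_i|-Re_i)^+\le2L^{-3/2}E_0e_i .$$

Since $0\le\partial_if\le1$, it follows from (11) that

$$|Ef-\bar f|\le R\sum_iE_0(e_i\,\partial_if)+2L^{-3/2}\sum_iE_0e_i .$$

The first sum equals $E_0(f\sum_ie_iv_i)$. Moreover $\sum e_iv_i$ has mean zero and variance $\sum E_0e_i^2$. Therefore

$$|Ef-\bar f|\le(R\sigma+2L^{-1})\Big(\sum_iE_0e_i^2\Big)^{1/2}. \tag{12}$$

Schwarz's inequality in $q$ gives

$$\sum_ie_i^2\le C\log L\sum_q\frac1q\sum_{j=1}^L(\gamma_j-\gamma_{j-q})^2 .$$

Finally,

$$\gamma_j-\gamma_{j-q}=Z_{j-1}(\mu_j-\mu_{j-q})+\mu_{j-q}(Z_{j-1}-Z_{j-q-1}).$$

Under $P_0$ the first term has mean square at most $4E(\mu_j-\mu_{j-q})^2$. The second has mean square at most $16qa^4$, because $Z$ is a $P_0$-martingale with increments at most $4a$ in absolute value. So $\sum E_0e_i^2\le C\kappa^2\log L$, and (12) proves the lemma.

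Now let $s_n$ be the sign of the chosen coordinate of $Y'_n$. Its conditional mean is $\mu_n=\varphi(m'_n)$, where $\varphi(0)=0$ by (2) and $\varphi$ is Lipschitz by (3). Call the indices $t^2<n\le(t+1)^2$ the $t$th block. Fix $0<\epsilon<1/4$, let $N$ be a large square, and let $\tau$ be the first $n>N$ at which one of the following occurs:

(i) $|X_n-\theta|>n^{-1/4-\epsilon}$;

(ii) $\sum_{N<i\le n}i^{2\epsilon}\|B_i\|^2>1$;

(iii) the product of $1+\mu_is_i$ over the indices $i<n$ in the block of $n$ lies outside $[\frac12,2]$.

LEMMA 4. *There are numbers $\eta_N\to0$ such that, under $P_N$, the probability of stopping by (iii) is at most $\eta_N$, and*

$$|P_N\{S'\in A\}-Q_N(A)|\le\eta_N\quad\text{for every interval }A.$$

*They depend only on $\epsilon$, $p$, and the local Lipschitz constant and radius of $M$.*

PROOF. In block $t$ we have $L=2t+1$ and $|\mu_n|\le a=Ct^{-1/2-2\epsilon}$, so that $La^2\le Ct^{-4\epsilon}$. The logarithm of the product in (iii) is $\sum\mu_i(s_i-\mu_i)+O(La^2)$. By the maximal form of Azuma's inequality, (iii) occurs in block $t$ with probability at most $2\exp(-ct^{4\epsilon})$. This is summable, which proves the first assertion.

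Because of the stopping, Lemma 3 applies to every block after $N$, conditionally on the past. Let $\kappa_t$ be the corresponding value of $\kappa$. If $j-q$ and $j$ both lie in the block and $j<\tau$, then

$$|\mu_j-\mu_{j-q}|\le C\Big|\sum_{j-q\le i<j}B_i(m_i+\xi_i)1_{\{i<\tau\}}\Big| .$$

The right side has mean square at most $C(1+qa^2)\sum_{j-q\le i<j}E_N\|B_i\|^21_{\{i<\tau\}}$. At most $2q$ other values of $j$ contribute to $\kappa_t^2$, namely those at the start of the block and those from $\tau$ to $\tau+q-1$. For each of them the squared difference is at most $a^2$. Hence

$$E_N\kappa_t^2\le C\log t\,\Big(t^{-1-4\epsilon}+\sum_{i\text{ in block }t}E_N\|B_i\|^21_{\{i<\tau\}}\Big).$$

By (ii),

$$\zeta_N^2:=\sum_{t\ge\sqrt N}(\log t)^2E_N\kappa_t^2\le CN^{-\epsilon}. \tag{13}$$

Let $f$, with values in $[0,1]$, be a nondecreasing function of finitely many $v_n=s_{n-1}s_n$ with $n>N$. Let $f_t$ be its average when the $v_n$ with $n>t^2$ are replaced by fair signs. Then $f_{t+1}$ is nondecreasing in the variables of block $t$, and its fair mean over them is $f_t$. Let $\sigma_t$ be its fair standard deviation over them, and put

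$$\Delta=\sum_tE_N\big|E(f_{t+1}-f_t\mid\mathcal F_{t^2})\big|,\qquad V^2=\sum_tE_N\sigma_t^2 ,$$

the sums being over $t\ge\sqrt N$. The first inequality of Lemma 3 gives $\Delta\le C\zeta_N(V+1)$. Summing the identity

$$f_{t+1}^2-f_t^2=(f_{t+1}-f_t)^2+2f_t(f_{t+1}-f_t)$$

and using the second inequality gives $V^2/4\le1+2\Delta$. For large $N$ these two bounds imply $V\le C$ and $\Delta\le C\zeta_N$. Thus $E_Nf$ is within $C\zeta_N$ of the fair mean of $f$.

Since $v_{n+1}=1-2S'_n$, taking complements gives

$$|P_N\{S'\in A\}-Q_N(A)|\le C\zeta_N$$

for increasing cylinder sets $A$. A compact increasing set is a decreasing limit of such sets, so the bound holds for it too. An increasing Borel set can be approximated from inside, under both measures, by a compact set, and the upward closure of a compact set is compact. So the bound holds for all increasing Borel sets. An interval is a difference of two nested increasing sets, and (13) completes the proof.

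PROOF OF THEOREM 2. It suffices to consider the event $X_n=o(n^{-1/4-\epsilon})$ for a fixed $\epsilon<1/4$. By (6) and Lemma 4, the probability that it occurs together with $\tau<\infty$ tends to zero as $N\to\infty$. By (7) and Lemma 4, $P\{S\in A,\ \tau=\infty\}\le\eta_N$. Let $N\to\infty$.

**3. Applications.**

*Rules that cannot be optimal.* Suppose that

$$M(x)=H(x-\theta)+O(|x-\theta|^2),\qquad H\text{ nonsingular}, \tag{14}$$

and let $\bar\xi_n$ be the mean of the first $n$ errors. We call a path *efficient* if

$$X_n-\theta=-H^{-1}\bar\xi_{n-1}+o(n^{-1/2}). \tag{15}$$

For linear $M$ the leading term is the error of the least squares estimate that knows $H$. On the line, with $H=\lambda$ and error variance $\sigma^2$, efficiency with probability one gives

$$\sqrt n(X_n-\theta)\to N(0,\sigma^2/\lambda^2)\ \text{ in law},\qquad\sum_{i\le n}(X_i-\theta)^2\sim\frac{\sigma^2}{\lambda^2}\log n\ \text{ a.s.}$$

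These are the optimality properties considered by Lai and Robbins [5]. The second follows from their result that $\sum_{i\le n}\bar\xi_i^{\,2}\sim\sigma^2\log n$ almost surely.

We consider two classes of rules.

*Class I.* $B_n$ is any Borel function of $n$ and $S_1,\dots,S_{n-k-1}$, where $g$ loses the sign.

*Class II.* $B_n$ is diagonal. For each $n$, each diagonal entry is a nonnegative, nonincreasing function of the indicators of the sign changes observed so far in its own coordinate.

For $d\ge2$, Class I contains the multidimensional Kesten rule [3]. It also contains rules driven by sums of successive inner products, as in [1] and [7], provided the gain is fixed before the observation that it multiplies. Class II contains Kesten's rule [4] and the multiplicative rule of Plakhov and Cruz [8], and their coordinatewise versions.

THEOREM 3. *Fix an error law satisfying (2) and (3), and a rule of Class I or II.*

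(a) *There is a countable set of matrices such that, for every $M$ satisfying (14) with $H$ outside this set, (15) has probability zero.*

(b) *Suppose that $B_n=b_nI$ with $b_n\ge0$, and that $d=1$ in the case of Class II. Suppose that (15) has positive probability for some $M$ satisfying (14) with $H=\lambda_0I$, $\lambda_0>0$. Then for every $\lambda>\lambda_0/4$ other than $\lambda_0$ there is a $\theta$ such that, for $M(x)=\lambda(x-\theta)$, (15) fails with positive probability. If also $\lambda<\lambda_0/2$, then with positive probability*

$$|X_n-\theta|=n^{-\lambda/\lambda_0+o(1)}.$$

*In particular, such a rule cannot be efficient with probability one, for all $\theta$, at two different positive slopes.*

PROOF. (a) Put

$$D_n=(n-1)X_n-\sum_{i<n}(X_i-H^{-1}Y_i),\qquad\text{so that}\qquad D_{n+1}=D_n-(nB_n-H^{-1})Y_n .$$

On the event (15) we have, almost surely, $X_n-\theta=O(n^{-1/2}\log n)$ and $\sum_{i\le n}|m_i|^2=O(\log n)$. By (14) we also have $D_n=o(\sqrt n)$. Lemma 1 with $Z_n=D_n/\sqrt n$, followed by Schwarz's inequality, gives

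$$\sum_{i\le n}\frac{\|iB_i-H^{-1}\|^2}i=o(\log n),\qquad\frac1{\log n}\sum_{i\le n}B_i\to H^{-1}. \tag{16}$$

In Class I the second relation defines disjoint sets of sequences $S$ for different $H$. Only countably many of them have positive $Q$-measure, and Theorem 1 excludes the others.

In Class II the upper limit of each diagonal entry of $(\log n)^{-1}\sum_{i\le n}B_i$ is a monotone function of the sign changes in that coordinate. Its law under $Q$ has countably many atoms. By Theorem 2, (15) can have positive probability only if $H^{-1}$ is diagonal and each diagonal entry is such an atom.

(b) Put $u=\lambda/\lambda_0$, and fix $\beta$ with $\frac14<\beta<\min(u,\frac12)$. Choose $\eta>0$ so that $3\lambda\eta$ is less than $\beta-\frac14$ and $\frac12-\beta$, and also less than $\frac12-u$ if $u<\frac12$. Let $A$ be the set of sequences $S$ whose gains satisfy $(\log n)^{-1}\sum_{i\le n}b_i\to1/\lambda_0$ and, for all $n$,

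$$\Big|\sum_{i\le n}b_i-\frac{\log n}{\lambda_0}\Big|\le\eta\log n+K,\qquad\sum_{i\le n}ib_i^2\le K\log(n+1). \tag{17}$$

In Class II, $A$ is an interval. By (16) and Theorem 1 or 2, we can fix $K$ so that $Q(A)>0$.

By Lévy's zero–one law, for every large $N$ we have $Q_N(A)\ge\frac12$ on a set of values of $(Y_1,\dots,Y_N)$ of positive Lebesgue measure. These values determine $X_{N+1}$ without reference to $M$. By Fubini's theorem and the positivity of $p$, there is a $\theta$ such that, for $M(x)=\lambda(x-\theta)$, the event

$$Q_N(A)\ge\tfrac12,\qquad N^{-\beta}\le|X_{N+1}-\theta|\le2N^{-\beta} \tag{18}$$

has positive probability. We work under $P_N$ on this event, with $N$ a large square. The estimates below do not depend on $\theta$.

Put $\pi_n=\prod_{N<i<n}(1-\lambda b_i)$. As long as (17) holds, $\pi_n$ is within a factor $Cn^{2\lambda\eta}$ of $(n/N)^{-u}$, and

$$X_n-\theta=\pi_n\Big(X_{N+1}-\theta-\sum_{N<i<n}\frac{b_i\xi_i}{\pi_{i+1}}\Big). \tag{19}$$

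Stop the sum before the first index that violates (17). For $m=N,2N,4N,\dots$, Doob's inequality bounds the $L^2$ norm of its largest increment within $(m,2m]$ by

$$C(m/N)^um^{-1/2+2\lambda\eta}(\log m)^{1/2}.$$

With probability $1-o(1)$, all these increments are therefore at most $(m/N)^um^{-1/2+3\lambda\eta}$. Since $(m/n)^u\le(m/n)^\beta$ for $m\le n$, (19) then gives $|X_n-\theta|\le Cn^{-\beta+2\lambda\eta}$ as long as (17) holds.

Use the time $\tau$ of Lemma 2 with a small fixed $\delta$, or that of Lemma 4 with $\epsilon<\beta-\frac14-2\lambda\eta$. If $S'\in A$, then (17) holds for all $n\le\tau$. The bound just obtained, together with $\sum_{m<i\le2m}b_i^2\le Cm^{-1}\log m$, shows that

$$P_N\{S'\in A,\ \tau<\infty\}=o(1).$$

Here in the case of Lemma 2 we apply Markov's inequality to $\sum|m_{i+1}-m_i|^2=\lambda^2\sum b_i^2|Y_i|^2$, and in the case of Lemma 4 we use its first assertion.

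By (18) and the relevant lemma, the event that $S\in A$ and all the increment bounds hold has $P_N$-probability at least $\frac14$. On this event (16) fails, since $\lambda\ne\lambda_0$, and so (15) fails almost surely there. If $u<\frac12$, the sum in (19) is moreover at most $CN^{-1/2+3\lambda\eta}\le\frac12N^{-\beta}$ in norm. Then $|X_n-\theta|$ has the exact order $\pi_n=n^{-u+o(1)}$.

For the last assertion of the theorem, take $\lambda_0$ to be the smaller of the two slopes.

EXAMPLE. The rate $O(n^{-1/4})$ is not enough in Theorem 1 or Theorem 2. Take $M(x)=x$, standard normal errors, and gains $1/(4n)$. By the representation (19), $n^{1/4}X_n$ converges almost surely to a nondegenerate normal vector.

Let $V_n=Y_n$ if $d\ge2$, and $V_n=\operatorname{sign}Y_n$ if $d=1$. Let $\mu_n=E(V_n\mid\mathcal F_{n-1})$. Then

$$V_n\cdot V_{n+1}=|\mu_n|^2+\mu_n\cdot(V_n-\mu_n)+V_n\cdot(V_{n+1}-\mu_{n+1})+V_n\cdot(\mu_{n+1}-\mu_n).$$

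Multiply by $n^{-1/2}$ and sum. The two martingale terms contribute $o(\log n)$. The last term contributes $O(1)$, because $|\mu_{n+1}-\mu_n|\le C|Y_n|/n$. Hence

$$\frac1{\log n}\sum_{i\le n}i^{-1/2}\,V_i\cdot V_{i+1}\to\lim_{i\to\infty}\sqrt i\,|\mu_i|^2>0\quad\text{a.s.}$$

Under $Q$ the limit is zero. The event that the lower limit is positive is thus monotone and $Q$-null, yet it has probability one.

*An efficient procedure based on sign changes.* Let $d=1$ and $s_i=\operatorname{sign}Y_i$. The product $s_is_j$ is determined by the parity of the number of sign changes between $i$ and $j$. Our procedure occasionally takes one enlarged step. It uses these parities to measure how fast the effect of that step dies out.

Divide the indices into *periods* $8^j\le i<8^{j+1}$. For $r\ge1$, *stage* $r$ consists of the periods with $J\le j<2J$, where $J=2^r$. Put $b_i=1/i$ for $i<64$, and $K_1=1$. In period $j$ of stage $r$, writing $n=8^j$, use the gains

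$$b_{n+1}=J^{-1/4}n^{-1/2},\qquad b_i=K_r/i\quad(i\ne n+1).$$

Let $\omega$ equal $1$ on $[1,2)$, $-\frac12$ on $[2,4)$, and $0$ elsewhere. Put

$$U_j=n^{-1/2}\sum_i\omega(i/n)s_i,\qquad V_j=n^{-1/2}\sum_i\omega\big(i/(2n)\big)s_i .$$

Let $\bar U$ and $\bar V$ be the averages of $(s_{n+1}-s_n)U_j$ and $(s_{n+1}-s_n)V_j$ over the last $J/2$ periods of the stage. Call the stage *quiet* if $|U_j|\le J^{1/16}$ in all those periods.

If the stage is quiet, $\bar U\neq0$ and $0<\bar V/\bar U<2$, let $K_{r+1}$ be the point of $[(r+1)^{-1/2},(r+1)^{1/2}]$ nearest to

$$\frac{K_r}{1-\log_2(\bar V/\bar U)} .$$

Otherwise let $K_{r+1}=(r+1)^{1/2}$.

Reversing all the signs leaves $|U_j|$, $\bar U$ and $\bar V$ unchanged. So $b_n$ is a positive function of $n$ and of the earlier changes in the sign of $X_{i+1}-X_i$, and of nothing else.

THEOREM 4. *Let $d=1$. Suppose that (14) holds with $H=\lambda>0$, that $|M(x)|\le C(1+|x|)$, and that $(x-\theta)M(x)$ has a positive lower bound on each compact set not containing $\theta$. Let the errors have mean zero, finite moments of all orders, and a continuous distribution function $F$ with*

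$$F(t)=F(0)+F'(0)t+O(t^2),\qquad F'(0)>0 .$$

*Then for the above procedure, with probability one,*

$$X_n-\theta=-\bar\xi_{n-1}/\lambda+O\big(n^{-1/2}(\log n)^{-1/9}\big).$$

PROOF. Take $\theta=0$. We use the theorem of Robbins and Siegmund [12]. It says that if nonnegative adapted variables satisfy

$$E(T_{n+1}\mid\text{past})\le(1+\alpha_n)T_n+\beta_n-\gamma_n,$$

then $T_n$ converges and $\sum\gamma_n<\infty$ almost surely on the event $\sum(\alpha_n+\beta_n)<\infty$.

Our gains satisfy $b_n\ge c\,n^{-1}(\log\log n)^{-1/2}$ for large $n$, and $\sum(\log n)^6b_n^2<\infty$. With $T_n=X_n^2$ and $\gamma_n=2b_nX_nM(X_n)$ we get $X_n\to0$. Next take $T_n=(\log n)^6X_n^2$. Once $X_n$ is small, the contraction $1-\lambda b_n$ outweighs the growth $1+O(1/(n\log n))$ of the weight. Hence

$$X_n=O((\log n)^{-3})\quad\text{a.s.} \tag{20}$$

We write $O^*(J^{-a})$ for a quantity that is almost surely $O(J^{-a+\eta})$ for every $\eta>0$, uniformly over the periods of stage $r$. By the Borel–Cantelli lemma, this holds for variables whose $L^p$ norms are at most $J^{-a+o(1)}$ for every $p$.

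Consider period $j$ of stage $r$, and put $n=8^j$, $u=\lambda K_r$ and $x_j=\sqrt nX_n$. The truncation of $K_r$ ensures that $u$, $1/u$ and $8^u$ are at most $J^{o(1)}$. For $n\le i\le8n$,

$$\pi_i:=\prod_{n\le l<i}(1-\lambda b_l)=(i/n)^{-u}(1+O(n^{-1/2})).$$

Solve the recursion $X_{i+1}=(1-\lambda b_i)X_i-b_i\xi_i+O(b_iX_i^2)$. By (20), the quadratic terms contribute at most $J^{-2}\max_i|X_i|$ when $r$ is large. We obtain first $\max_i\sqrt n|X_i|\le2|x_j|+O^*(1)$ and then, for $n+2\le i\le8n$,

$$\sqrt nX_i=(i/n)^{-u}(x_j-J^{-1/4}\xi_{n+1})-G_i+O^*(J^{-1})(1+|x_j|). \tag{21}$$

Here

$$G_i=\sqrt n\,\pi_i\sum_{n+2\le l<i}b_l\xi_l/\pi_{l+1}.$$

By the inequalities of Doob and Burkholder, every $L^p$ norm of $\max_i|G_i|$ is at most $J^{o(1)}$. Taking $i=8n$ gives

$$|x_{j+1}|\le(8^{1/2-u}+o(1))|x_j|+O^*(1). \tag{22}$$

Next,

$$E(s_i\mid\mathcal F_{i-1})=1-2F(0)+2F'(0)\lambda X_i+O(X_i^2).$$

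The weights in $U_j$ and in $V_j$ sum to zero, so the constant term drops out. Put

$$a(u)=2F'(0)\lambda\int\omega(t)t^{-u}dt=2F'(0)\lambda\,(1-2^{-u})\int_1^2t^{-u}dt .$$

This is positive and bounded, and $1/a(u)\le J^{o(1)}$. From (21),

$$\begin{aligned}U_j&=a(u)(x_j-J^{-1/4}\xi_{n+1})+N_j+O^*(J^{-1})(1+|x_j|),\\ V_j&=2^{1-u}a(u)(x_j-J^{-1/4}\xi_{n+1})+N'_j+O^*(J^{-1})(1+|x_j|).\end{aligned} \tag{23}$$

The terms $N_j$ and $N'_j$ collect the $G_i$ and the centered signs with $i\ge n+2$. They have mean zero given $\mathcal F_{n+1}$, and all their $L^p$ norms are at most $J^{o(1)}$.

We show that a late quiet stage produces an accurate gain. By (23), in such a stage $|x_j|\le J^{1/8}$ throughout the second half. By (20) and the conditional Borel–Cantelli lemma, for all large $j$ the factor $s_{n+1}-s_n$ equals

$$\zeta_j=\operatorname{sign}\xi_{n+1}-\operatorname{sign}\xi_n .$$

This variable is independent of $\mathcal F_{n-1}$, has mean zero, and satisfies $E\zeta_j\xi_{n+1}=E|\xi_1|>0$. Consequently each of

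$$\zeta_jx_j1_{\{|x_j|\le J^{1/8}\}},\qquad\zeta_j\xi_{n+1}-E|\xi_1|,\qquad\zeta_jN_j,\qquad\zeta_jN'_j$$

is a martingale difference sequence in $j$. By Burkholder's inequality their averages over the second half of a stage, quiet or not, are $O^*(J^{-3/8})$. Thus in a quiet stage

$$\bar U=-a(u)J^{-1/4}E|\xi_1|+O^*(J^{-3/8}),\qquad\bar V=-2^{1-u}a(u)J^{-1/4}E|\xi_1|+O^*(J^{-3/8}).$$

The unknown quantities $F'(0)$ and $E|\xi_1|$ cancel in the ratio. We get $1-\log_2(\bar V/\bar U)=u+O^*(J^{-1/8})$, and therefore

$$K_{r+1}=1/\lambda+O^*(J^{-1/8}). \tag{24}$$

We now show that every late stage is quiet. There are two cases.

If stage $r-1$ was quiet, then stage $r$ starts with $x_J=O^*(J^{1/8})$, and by (24) the factor in (22) is at most $\frac12$.

If stage $r-1$ was not quiet, then $K_r=\sqrt r$. The stage starts with $|x_J|\le8^{J/2}$, by (20), and the factor in (22) is at most $1/64$.

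In both cases $x_j=O^*(1)$ in the second half of stage $r$. By (23) the same holds for $U_j$, so the stage is quiet. Hence (24) holds for all large $r$. By (22) and (21), $\sqrt nX_i=O^*(1)$ throughout all periods.

Finally put $D_i=(i-1)(X_i+\bar\xi_{i-1}/\lambda)$. Then

$$D_{i+1}-D_i=X_i-ib_iM(X_i)-(ib_i-1/\lambda)\xi_i .$$

In period $j$, the index $i=n+1$ contributes $\sqrt n\,O^*(J^{-1/4})$. By (14), (24) and Doob's inequality, every partial sum over the other indices is $\sqrt n\,O^*(J^{-1/8})$. The periods grow geometrically and $J$ is of the order $\log n$. Summing over the periods gives $D_n=O(\sqrt n(\log n)^{-1/9})$, which proves the theorem.

Asymptotically optimal procedures for unknown slope were given by Venter [13] and by Lai and Robbins [5]. They estimate the slope from the magnitudes of the observations. Averaging [9] gives an optimal estimate that is separate from the points $X_n$. In Theorem 4 the points $X_n$ themselves are efficient, and the gains use only the information that Kesten allowed. With normal errors, Theorem 4 also shows that Theorem 2 fails for general Borel sets, and hence that (4) cannot be dropped from Theorem 1. Otherwise the proof of Theorem 3(a) would apply to this procedure.

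REMARK. Kesten's version of the Kiefer–Wolfowitz procedure has a fixed span. It is therefore of the form (1), with a difference of regression values in place of $M$. If the individual errors are independent and identically distributed, their difference is automatically symmetric. It inherits the rest of (2), and also (3) by Jensen's inequality. So in that setting Theorems 2 and 3 need no symmetry assumption on the individual errors.

Theorem 3 concerns efficiency in the pathwise sense (15). It does not exclude a rule that is efficient only in distribution and keeps learning from rare excursions of order $n^{-1/4}$ or more. We also do not know whether the rate condition in Theorem 2 can be weakened to $\sum|X_n-\theta|^4<\infty$.
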